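# A short proof of the sure screening property for the modified Hoeffding measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feature screening based on the modified Hoeffding measure requires neither a regression model nor moment conditions. Yu, He and Zhou derived its sure screening property from three inequalities for sums and empirical processes. In this paper, we give a proof that needs only a union bound and Markov's inequality. For $n$ independent and identically distributed observations from any distribution, we show that the plug-in estimator of the measure errs by $\epsilon$ or more with probability at most $3\exp\{-n\epsilon^2/72\}$. The argument is a moment recursion of a kind familiar from random graph theory, and it treats the bias and the fluctuation of the estimator in one step. Under the original minimal signal condition, the sure screening theorem follows in full with a smaller error bound. Ranking consistency follows when a fixed gap separates the active and inactive predictors and the dimension $p$ satisfies $\log p=o(n)$.

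**AMS 2000 subject classifications:** 60E15, 62G05, 62H20.

**Keywords and phrases:** Feature screening, Hoeffding measure, Moment method, Sure screening property, V-statistic.

## 1. INTRODUCTION

When predictors vastly outnumber observations, an analysis often starts by scoring each predictor against the response and discarding those with low scores. [4] introduced this strategy together with its basic guarantee, the sure screening property, which says that the chance of discarding any active predictor tends to zero. The main task in proving such a guarantee is to bound the estimation error of a single score with exponentially small failure probability.

Many scores that need no regression model are now available. [17] used correlations with indicators of the response, [11] used the distance correlation, and [2] used a mean-variance index for categorical responses. Yu, He and Zhou [15] proposed the procedure ROM-SIS. Its score is the measure of [6], modified so that the integral is taken against the product of the marginals. This quantity is also known as the Blum–Kiefer–Rosenblatt coefficient [1, 3], and [16] studied screening with a variant of it.

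The main theorem of [15] is the sure screening property of ROM-SIS. Its proof splits the estimation error into three parts. These are controlled by Hoeffding's inequality, the Dvoretzky–Kiefer–Wolfowitz inequality and a maximal inequality for the bivariate empirical distribution function.

The shortest alternative we know replaces the estimator by a U-statistic, bounds the error of that replacement, and invokes the exponential inequality of [7, Section 5]. For other scores, [10], [11] and [12] rely on U-statistic inequalities of this type. One may also combine the bounded differences inequality of [13] with a bound on the bias. In both approaches a concentration theorem does the main work. A side calculation is then needed to show that few tuples of indices contain a repetition.

In this paper, we show that the side calculation suffices by itself. After a shift and a rescaling, the estimation error is an average of nonnegative terms, each involving at most six observations. When we multiply a product of such terms by one more, the new term usually involves six unused observations, and then it leaves the expectation unchanged. This bounds every moment, and Markov's inequality finishes the proof.

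The ingredients have earlier sources. The kernel in Proposition 2.1 is the order-six version of the kernel of [6], and it appears in symmetrized form in [3, Example 2.2]. [9] bounded high moments of subgraph counts one factor at a time, according to the overlap with earlier factors. [5], building on [8], used the same device to prove Chernoff bounds and upper tail bounds for polynomials. We do not claim this device, or exponential concentration for bounded kernels, as new. Our contribution is to apply it to the shifted kernel, so that one recursion covers both tails, the bias and every sample size.

Section 2 recalls the measure and the screening procedure. Section 3 states the theorems, and Section 4 compares our argument with the existing ones. The Appendix contains the complete proofs, which use no result from the references.

## 2. THE MODEL-FREE SCREENING PROCEDURE

### 2.1 Modified Hoeffding measure

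Let $(X,Y)$ have joint distribution function $F_{X,Y}$ and marginals $F_X$, $F_Y$. The distribution is arbitrary, so atoms and ties are allowed.

**Definition 2.1.** *The modified Hoeffding measure of $(X,Y)$ is*

$$
\omega=\omega(X,Y)=\iint\big[F_{X,Y}(x,y)-F_X(x)F_Y(y)\big]^2\,dF_X(x)\,dF_Y(y). \tag{2.1}
$$

*Given independent copies $Z_i=(X_i,Y_i)$, $i=1,\dots,n$, its estimator is the same functional of the empirical distribution:*

$$
\hat\omega=\frac1{n^2}\sum_{i=1}^n\sum_{j=1}^n\big[\widehat F_{X,Y}(X_i,Y_j)-\widehat F_X(X_i)\widehat F_Y(Y_j)\big]^2. \tag{2.2}
$$

We need only one property of these quantities, which is their known representation by a bounded kernel.

**Proposition 2.1.** *There is a measurable function $h$ of six arguments, with $|h|\le 1/4$, such that*

$$
\omega=E\,h(W_1,\dots,W_6),\qquad
\hat\omega=\frac1{n^6}\sum_{i_1,\dots,i_6=1}^n h(Z_{i_1},\dots,Z_{i_6}), \tag{2.3}
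$$

*where $W_1,\dots,W_6$ are independent copies of $(X,Y)$.*

### 2.2 Screening procedure

Consider now a response $Y$ and predictors $\mathbf x=(X_1,\dots,X_p)^T$. The data are $n$ independent copies of $(\mathbf x,Y)$, and both $p$ and the distribution may depend on $n$. The active set $\mathcal A$ consists of those $k$ for which the conditional distribution of $Y$ given $\mathbf x$ depends on $X_k$. Write $\mathcal I$ for its complement and $s=|\mathcal A|$.

Let $\omega_k=\omega(X_k,Y)$, and let $\hat\omega_k$ be its estimator (2.2). For a threshold $\tau_n$, the ROM-SIS procedure of [15] retains

$$
\widehat{\mathcal A}_{\tau_n}=\{1\le k\le p:\hat\omega_k\ge\tau_n\}.
$$

## 3. THEORETICAL PROPERTIES

### 3.1 Sure screening property

We use the minimal signal condition of [15].

**(C1)** $\min_{k\in\mathcal A}\omega_k\ge c_0n^{-\kappa}$, where $c_0>0$ and $0\le\kappa<1/2$.

**Theorem 3.1** (Sure screening property)**.** *For all $n,p\ge1$, $c>0$ and $0\le\kappa<1/2$,*

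$$
P\Big(\max_{1\le k\le p}|\hat\omega_k-\omega_k|\ge cn^{-\kappa}\Big)\le 3p\exp\Big\{-\frac{c^2}{72}\,n^{1-2\kappa}\Big\}. \tag{3.1}
$$

*Under (C1), every threshold $\tau_n=c_4n^{-\kappa}$ with $c_4\le c_0/2$ satisfies*

$$
P\big(\mathcal A\subset\widehat{\mathcal A}_{\tau_n}\big)\ge 1-3s\exp\Big\{-\frac{c_0^2}{288}\,n^{1-2\kappa}\Big\}. \tag{3.2}
$$

This contains Theorem 3.1 of [15], which bounds the two failure probabilities by $pB_n$ and $sB_n$, where

$$
B_n=2(n+1)e^{-c_1n^{1-2\kappa}}+4e^{-c_2n^{1-2\kappa}}+4e^{-c_3n^{1-2\kappa}}
$$

for some $0<c_2<c_1<c_3$. To see this, put $b=\min(c,c_0/2)$, or $b=c$ if only the first assertion is wanted. Take $c_1=b^2/72$, $c_2=b^2/288$ and $c_3=2b^2/9$, which are the values given by the deviation bound in [15]. Since $3\le 2(n+1)$, the first term of $B_n$ alone covers (3.1) and (3.2). The factor $n+1$ and the other two terms, including the most slowly decaying one, can therefore be dropped.

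**Remark 3.1.** *The proof applies without change when $X_k$ and $Y$ are vectors of any finite dimension and inequalities are read coordinatewise. Theorem 3.1 thus holds, with the same constants, for grouped predictors and multivariate responses.*

### 3.2 Ranking consistency property

Suppose that $\mathcal A$ and $\mathcal I$ are nonempty, and put $\delta_n=\min_{k\in\mathcal A}\omega_k-\max_{k\in\mathcal I}\omega_k$. Indexed by the sample size, the separation condition of [15] reads as follows.

**(C2)** $\liminf_{n\to\infty}\delta_n>0$.

**Theorem 3.2** (Ranking consistency property)**.** *Whenever $\delta_n>0$,*

$$
P\Big(\min_{k\in\mathcal A}\hat\omega_k-\max_{k\in\mathcal I}\hat\omega_k\le\frac{\delta_n}2\Big)\le3p\exp\Big\{-\frac{n\delta_n^2}{1152}\Big\}. \tag{3.3}
$$

*If (C2) holds and $\log p=o(n)$, then*

$$
\liminf_{n\to\infty}\Big\{\min_{k\in\mathcal A}\hat\omega_k-\max_{k\in\mathcal I}\hat\omega_k\Big\}>0\quad\text{a.s.}
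$$

## 4. COMPARISON WITH EXISTING PROOFS

All the arguments discussed in Section 1 deduce sure screening from a tail bound for $\hat\omega-\omega$ in the same way. Table 1 lists what each needs to reach that bound.

*Table 1. Ingredients of the tail bound*

| Argument | Direct steps | Concentration results invoked |
|---|---|---|
| Original proof [15] | Split the error into three parts and bound each | Hoeffding's inequality; the Dvoretzky–Kiefer–Wolfowitz inequality; a bivariate maximal inequality |
| U-statistics | Use (2.3); remove tuples with repeated indices; treat small $n\epsilon$ separately | The inequality of [7], proved by averaging over permutations, Jensen's inequality and Hoeffding's lemma |
| Bounded differences | Use (2.3); bound the effect of one observation; bound the bias from repeated indices; treat small $n\epsilon$ separately | The inequality of [13], proved by a martingale decomposition and Hoeffding's lemma |
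| This paper | Use (2.3); count repeated indices inside a moment; apply Markov's inequality | None |

The second and third arguments first give concentration for a different statistic or about a different center. They must then absorb an error of order $1/n$, which is why small values of $n\epsilon$ need separate attention. Our recursion concerns $\hat\omega-\omega$ from the start, so this step does not arise.

The constant $1/72$ is not optimal. For large $n\epsilon$ the U-statistic argument gives a better one; see [14, Theorem 3.2] for the underlying inequality. The value of the constant does not affect the admissible dimension $\log p=o(n^{1-2\kappa})$.

## APPENDIX A. PROOFS

*Proof of Proposition 2.1.* For points $z_j=(x_j,y_j)$, define

$$
a(z_1,z_2;x,y)=\tfrac12\{I(x_1\le x)-I(x_2\le x)\}\{I(y_1\le y)-I(y_2\le y)\},
$$

$$
h(z_1,\dots,z_6)=a(z_1,z_2;x_5,y_6)\,a(z_3,z_4;x_5,y_6).
$$

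Then $|h|\le1/4$, and multiplying out gives

$$
E\,a(W_1,W_2;x,y)=F_{X,Y}(x,y)-F_X(x)F_Y(y).
$$

Given $W_5$ and $W_6$, the two factors of $h(W_1,\dots,W_6)$ are independent. The first coordinate of $W_5$ and the second coordinate of $W_6$ have joint law $dF_X\,dF_Y$. Hence $E\,h(W_1,\dots,W_6)$ equals (2.1). This holds for every distribution, and applying it to the empirical distribution gives the formula for $\hat\omega$. □

Both theorems rest on the following lemma.

**Lemma A.1.** *For every distribution of $(X,Y)$, every $n\ge1$ and every $\epsilon>0$,*

$$
P(|\hat\omega-\omega|\ge\epsilon)\le3\exp\{-n\epsilon^2/72\}.
$$

*Proof.* By (2.3), both $|h-\omega|$ and $|\hat\omega-\omega|$ are at most $1/2$, so we may assume $\epsilon\le1/2$. Fix a sign $\sigma=\pm1$. For $\mathbf i=(i_1,\dots,i_6)\in\{1,\dots,n\}^6$, put

$$
f_{\mathbf i}=1+2\sigma\{h(Z_{i_1},\dots,Z_{i_6})-\omega\},\qquad
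V=\frac1{n^6}\sum_{\mathbf i}f_{\mathbf i}=1+2\sigma(\hat\omega-\omega).
$$

Then $0\le f_{\mathbf i}\le2$, and $Ef_{\mathbf i}=1$ when the entries of $\mathbf i$ are distinct. We claim that

$$
EV^m\le\Big(1+\frac{36m}n\Big)EV^{m-1},\qquad m=1,2,\dots. \tag{A.1}
$$

Expand $V^{m-1}$ as an average of products of $m-1$ terms $f_{\mathbf j}$, and fix one such product $\Pi\ge0$ (with $\Pi=1$ if $m=1$). It involves a set $S$ of at most $6(m-1)$ indices. Call $\mathbf i$ *fresh* if its entries are distinct and lie outside $S$. Each of the six entries, chosen in turn, has fewer than $6m$ values to avoid. By the union bound, the proportion of tuples that are not fresh is at most $36m/n$.

If $\mathbf i$ is fresh, then $E(\Pi f_{\mathbf i})=E\Pi$ by independence. Otherwise $E(\Pi f_{\mathbf i})\le2E\Pi$. Averaging over $\mathbf i$ gives $E(\Pi V)\le(1+36m/n)E\Pi$, and averaging over $\Pi$ gives (A.1).

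Now take $m=\lfloor n\epsilon/36\rfloor$. Iterating (A.1) gives $EV^m\le(1+\epsilon)^m$, which also holds if $m=0$. By Markov's inequality,

$$
P\{\sigma(\hat\omega-\omega)\ge\epsilon\}=P(V\ge1+2\epsilon)
\le\Big(\frac{1+\epsilon}{1+2\epsilon}\Big)^m
\le e^{-m\epsilon/2}
\le e^{1/4}e^{-n\epsilon^2/72}.
$$

The last two steps use $(1+\epsilon)/(1+2\epsilon)\le1-\epsilon/2$ and $m>n\epsilon/36-1$, together with $\epsilon\le1/2$. Adding the bounds for the two signs proves the lemma, since $2e^{1/4}<3$. □

*Proof of Theorem 3.1.* Apply Lemma A.1 to each pair $(X_k,Y)$ with $\epsilon=cn^{-\kappa}$, and sum over $k$. This gives (3.1).

Under (C1), an index $k\in\mathcal A$ with $\hat\omega_k<\tau_n$ satisfies $\omega_k-\hat\omega_k>c_0n^{-\kappa}/2$. Apply Lemma A.1 with $\epsilon=c_0n^{-\kappa}/2$, and sum over the $s$ active indices. This gives (3.2). □

*Proof of Theorem 3.2.* If $|\hat\omega_k-\omega_k|<\delta_n/4$ for all $k$, then $\min_{k\in\mathcal A}\hat\omega_k-\max_{k\in\mathcal I}\hat\omega_k>\delta_n/2$. Thus (3.3) follows from Lemma A.1 with $\epsilon=\delta_n/4$ and a sum over $k$.

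Under (C2), there is a $\delta>0$ with $\delta_n\ge\delta$ for all large $n$. If also $\log p=o(n)$, the bounds in (3.3) are summable over these $n$. By the Borel–Cantelli lemma, almost surely the estimated gap exceeds $\delta/2$ for all large $n$. □
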